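# Bandit Multiple Hypothesis Testing with an Adjustable Sensitivity Level

Claude

*Autonomous unpublished manuscript*

## 1 Problem Formulation

An agent compares the arms $\mathcal M=\{1,\dots,m\}$ with a base arm $0$. As in [1], pulling arm $i$ at time $t$ returns
$$X_i^t=\mu_i+n_i^t .$$
Every arm can be pulled once per time step, and the run time $S$ is the number of time steps used.

**Assumption 1.** *The noise has mean zero, is independent across arms and iid in time, and satisfies $\mathbb E\,e^{un_i^t}\le e^{u^2\sigma^2/8}$ for all real $u$, with $\sigma$ known.*

Let $y_i=|\mu_i-\mu_0|$. The agent of [1] is given a sensitivity level $\epsilon$. It must accept the arms with $y_i<\epsilon$ and reject those with $y_i>\epsilon$. Arms with $y_i=\epsilon$ are excluded, and the run time grows without bound as an arm approaches this boundary. Yet $\epsilon$ is a design choice, and a slightly different value would often serve equally well. We ask how long the test takes if the agent may adjust the level after seeing the data, but must classify every arm correctly for the level it reports.

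Formally, the agent returns a level $\hat\epsilon\in[\epsilon,\epsilon+\gamma]$ and a partition of $\mathcal M$ into accepted arms $\mathcal A$ and rejected arms $\mathcal R$. Define
$$V=|\{i\in\mathcal R: y_i<\hat\epsilon\}|,\qquad W=|\{i\in\mathcal A: y_i>\hat\epsilon\}|.$$
A sequential, possibly randomized, algorithm is *valid* if it stops almost surely and its family-wise error rates (FWER) satisfy
$$\mathbb P[V\ge1]\le\alpha,\qquad \mathbb P[W\ge1]\le\beta$$
for all mean values and all noise laws obeying Assumption 1. No separation between the means is assumed.

**Assumption 2.** *$0<\gamma\le\min(\epsilon,\sigma)$ and $\alpha,\beta\in(0,1/10]$.*

Both assumptions are in force throughout. We write
$$h=\gamma/m,\qquad \delta=\min(\alpha,\beta),\qquad L=\log(1/\delta).$$
Let $S_{\rm K}$ be the infimum, over valid algorithms, of the worst-case value of $\mathbb E[S]$ when $\mu_0$ is known. Let $S_{\rm U}$ be the same quantity when $\mu_0$ is unknown.

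**Theorem 1.** *Under Assumptions 1 and 2, up to universal constant factors,*
$$S_{\rm K}\asymp\frac{\sigma^2}{h^2}\cdot\frac{L^{3/2}}{\sqrt{L+\log m}},\qquad\qquad S_{\rm U}\asymp\frac{\sigma^2}{h^2}\cdot L .$$
*If $\alpha=\beta\to0$ and $L=o(\log m)$, then $S_{\rm U}=(2+o(1))\,\sigma^2L/h^2$. The upper bounds are attained with deterministic run times. The lower bounds hold even if the noise is known to be Gaussian with variance $\sigma^2/4$.*

Some level in $[\epsilon,\epsilon+\gamma]$ is at distance at least $h/4$ from every $y_i$, so a union bound gives a run time of order $\sigma^2(L+\log m)/h^2$. Theorem 1 shows that, with $\mu_0$ known, $\log m$ belongs in the denominator instead.

This has two consequences. First, on evenly spaced arms every test at a fixed level needs order $\sigma^2L/h^2$ steps, even if an oracle who knows the means picks the level (Proposition 8). Choosing the level from the noisy data is faster by a factor of order $\sqrt{1+(\log m)/L}$. Second, the same unbounded factor is the price of not knowing $\mu_0$, whereas in [1] it suffices to double the width of the "no decision" region. Our constants are very large, so these are statements about rates and not about experiments of practical size.

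Earlier work on sequential control of both FWERs [2, 3, 4] fixes the hypotheses in advance. Thresholding with an indifference zone [5] allows arbitrary decisions inside the zone, so its output need not be correct for any single level. Koobs and Koning [6] study valid inference with data-dependent equivalence margins. Katariya, Tripathy and Nowak [7] split the arms at their largest gap, using simultaneous confidence intervals. The closest general theory is that of Degenne and Koolen [8] for problems with finitely many answers, several of which may be correct. They show that, on a fixed instance as $\delta\to0$, the optimal number of pulls is that needed to verify the easiest single correct answer. In our problem the worst-case run time falls below the corresponding benchmark once $\log m$ is much larger than $L$.

## 2 The Bandit Algorithm

When $\log m=O(L)$, it is enough to cut in the widest empirical gap. Let $\hat\mu_i$ denote the empirical mean of arm $i$.

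**Proposition 2.** *Whether or not $\mu_0$ is known, there is a valid algorithm with run time $\lceil 32\sigma^2h^{-2}\log(2(m+1)/\delta)\rceil$.*

*Proof.* Pull all arms, including arm $0$, this many times, and put $\hat y_i=|\hat\mu_i-\hat\mu_0|$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat\mu_i-\mu_i|<h/8$ for $i=0,\dots,m$. In that case $|\hat y_i-y_i|<h/4$ for all $i$.

The points $\hat y_i$ cut $[\epsilon,\epsilon+\gamma]$ into at most $m+1$ pieces. The midpoint $\hat\epsilon$ of the longest piece is at distance at least $h/4$ from all of these points. Rejecting exactly the arms with $\hat y_i>\hat\epsilon$ then gives $V=W=0$. □

For larger $m$ we need a different rule. Until Section 4, $\mu_0$ is known. Fix $\eta\in(0,1/100]$, suppose that
$$\log m\ge 40000\,L/\eta^4,\tag{1}$$
and set
$$\lambda=\frac{5L}{\eta^2},\quad \ell=\sqrt{\frac{\log m}{20\lambda}},\quad \kappa=\lambda\ell,\quad N=\lceil m^{1/5}\rceil,$$
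$$T=\Big\lceil\frac{\sigma^2\lambda}{4\eta\ell h^2}\Big\rceil=\Big\lceil\frac{25\,\sigma^2L^{3/2}}{2\eta^4h^2\sqrt{\log m}}\Big\rceil .\tag{2}$$

Algorithm 1 tries $N$ random levels on the same data. At each level it gives every arm a "no decision" region of random width, and it keeps the first level that leaves no arm undecided. A negative width means an empty region.

---

**Algorithm 1** Multiple Hypothesis Testing with an Adjustable Level

**Input:** $\mathcal M,\mu_0,\epsilon,\gamma,\sigma,\alpha,\beta,\eta$

1. Pull each arm in $\mathcal M$ for $T$ steps and compute $\hat a_i=(|\hat\mu_i-\mu_0|-\epsilon)/h$.
2. **for** $k=1,\dots,N$ **do**
   - Draw a candidate $c_k$ uniformly from $[0,m]$.
   - For each $i$, draw an independent $\omega_{ik}\sim\mathrm{Exp}(1)$ and set $\Delta_{ik}=\ell\log(\kappa/\omega_{ik})$.
   - **if** $|\hat a_i-c_k|>\Delta_{ik}$ for all $i$, the candidate *succeeds*: **return** $\hat\epsilon=\epsilon+hc_k$, $\mathcal R=\{i:\hat a_i>c_k\}$ and $\mathcal A=\mathcal M\setminus\mathcal R$.
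3. If no candidate succeeds, return an arbitrary answer.

---

The widths are chosen so that
$$\mathbb P[\Delta_{ik}<|x|]=e^{-\varphi(x)},\qquad \varphi(x)=\kappa e^{-|x|/\ell}.$$
The algorithm is therefore a rejection sampler for the density proportional to $\exp(-\sum_i\varphi(\hat a_i-c))$. Selection with exponential weights is the mechanism of McSherry and Talwar [9], and it has also been used in selective inference [10]. Random thresholds that avoid borderline items appear in replicable learning [11]. Our analysis depends on the particular shape of $\varphi$, which has a sharp peak at zero and satisfies $\varphi''=\varphi/\ell^2$ elsewhere.

## 3 Analysis

We first bound the error rates of Algorithm 1. We then show that its run time has the optimal order.

### 3.1 FWER of the Algorithm

Assume (1) and put $b=5L=\eta^2\lambda$. The parameters satisfy
$$b\ge 11,\quad \eta\ell\ge20,\quad \kappa\ge10^8,\quad 2\kappa\ell=\tfrac1{10}\log m,\quad \log m\ge10^{12}L,\quad T\ge m .$$
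The last inequality follows from $\sigma^2/h^2\ge m^2$ and $\ell\le m$.

Let $a_i=(y_i-\epsilon)/h$. Let $Z_i=\pm(\hat\mu_i-\mu_i)/h$, with the plus sign if $\mu_i\ge\mu_0$ and the minus sign otherwise. Then $|\hat a_i-a_i|\le|Z_i|$, and $\hat a_i=a_i+Z_i$ whenever $a_i+Z_i\ge0$. Assumption 1 and (2) give
$$\mathbb E\,e^{uZ_i/\ell}\le \exp\Big(\frac{\eta u^2}{2\kappa}\Big),\qquad u\in\mathbb R .\tag{3}$$

We begin with an *ideal trial*: one iteration of Step 2 in which $\hat a_i$ is replaced by $a_i+Z_i$. Define
$$g_i(x)=\mathbb E\,e^{-\varphi(x+Z_i)},\qquad f_i=-\log g_i,\qquad F(c)=\sum_{i\in\mathcal M}f_i(a_i-c),$$
$$\rho_i(x)=\frac{\mathbb E\big[e^{-\varphi(x+Z_i)}\,\mathbb I[x(x+Z_i)\le0]\big]}{g_i(x)} .$$
In an ideal trial, a candidate $c$ succeeds with probability $e^{-F(c)}$. Given that it succeeds, arm $i$ is misclassified with probability at most $\rho_i(a_i-c)$, by independence of the arms.

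The next lemma says that each $f_i$ bends upward only slowly and has a peak at zero. We will deduce that successful candidates, which tend to lie near local minima of $F$, keep away from all the arms.

**Lemma 3.** *For each arm, dropping the index $i$, the following hold.*

*(i) For all $x$ and all $u,w\in(0,\eta\ell]$,*
$$wf(x+u)+uf(x-w)-(u+w)f(x)\le \frac{e^{\eta}\,uw(u+w)}{2\ell^2}\,f(x).$$

*(ii) If $|x|\le|x'|\le\eta\ell$, then $f(x)-f(x')\ge(1-4\eta)\lambda(|x'|-|x|)-2$.*

*(iii) If $|x|\le\eta\ell$, then $\rho(x)\le2e^{-0.9\lambda|x|}$. If $|x|\ge\eta\ell/5$, then $\rho(x)\le12e^{-\eta\kappa/6}f(x)$.*

*Proof.* For (i), let $p=w/(u+w)$ and $q=1-p$. If $s\in\{-1,1\}$ satisfies $sz=|z|$, then $\varphi(z+t)\le\varphi(z)e^{-st/\ell}$ for all $t$. Since $pu=qw$ and $pu^2+qw^2=uw$, Taylor's theorem gives
$$p\varphi(z+u)+q\varphi(z-w)\le H\varphi(z),\qquad H=1+\frac{e^\eta uw}{2\ell^2}.$$
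Hence
$$g(x+u)^p\,g(x-w)^q\overset{\text{(a)}}{\ge}\mathbb E\,e^{-p\varphi(x+Z+u)-q\varphi(x+Z-w)}\ge\mathbb E\,e^{-H\varphi(x+Z)}\overset{\text{(b)}}{\ge}g(x)^H,$$
where **(a)** is Hölder's inequality and **(b)** is Jensen's inequality. Taking logarithms proves (i).

For the other parts, define for $r\ge0$ the concave nondecreasing functions
$$\Lambda_\pm(r)=-\log\mathbb E\exp\big(-re^{\mp Z/\ell}\big).$$
Jensen's inequality and (3) give $\Lambda_\pm(r)\le(1+\eta)r$. The inequality $e^z\ge1+z$ and (3) give $\Lambda_\pm(r)\ge r-\eta r^2/(2\kappa)$. Thus $\Lambda_\pm(2\kappa)-\Lambda_\pm(\kappa)\ge(1-3\eta)\kappa$, and by concavity
$$\Lambda_\pm(r)-\Lambda_\pm(r')\ge(1-3\eta)(r-r'),\qquad 0\le r'\le r\le\kappa.\tag{4}$$

We compare $\Lambda_+$ with $\Lambda_-$ by Lindeberg's replacement method. The variable $Z/\ell$ is a sum of $T$ independent centered terms $\zeta_t$, each subgaussian with variance proxy at most $1/T$. Integrating the tail bound gives $\mathbb E|\zeta_t|^3\le8T^{-3/2}$. The third derivative of $z\mapsto\exp(-re^{-z})$ equals $(y^3-3y^2+y)e^{-y}$ with $y=re^{-z}$, and is at most $2$ in absolute value.

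Replace $\zeta_t$ by $-\zeta_t$, one term at a time. The first two moments agree, so a third-order Taylor expansion yields, for $r\le\kappa$,
$$\big|e^{-\Lambda_+(r)}-e^{-\Lambda_-(r)}\big|\le T\cdot\tfrac23\cdot8T^{-3/2}\le\frac6{\sqrt m}\le e^{-2\kappa}\le e^{-\Lambda_\pm(r)}.$$
Here we used $e^{-2\kappa}=m^{-1/(10\ell)}$. It follows that
$$|\Lambda_+(r)-\Lambda_-(r)|\le\log2,\qquad 0\le r\le\kappa.\tag{5}$$

Now let $x\ge0$. The function $e^{-\varphi(z)}$ is the larger of $\exp(-\kappa e^{-z/\ell})$ and $\exp(-\kappa e^{z/\ell})$, and it equals the second when $z\le0$. At $z=x+Z$, these two functions have expectations
$$g_+=e^{-\Lambda_+(\varphi(x))},\qquad g_-=e^{-\Lambda_-(\kappa e^{x/\ell})}.$$
By monotonicity, (5) and (4),
$$g_-\le e^{-\Lambda_-(\kappa)}\le 2e^{-\Lambda_+(\kappa)}\le2g_+\,e^{-(1-3\eta)(\kappa-\varphi(x))}.$$
Therefore $g_+\le g(x)\le g_++g_-\le3g_+$. Also $\rho(x)\le g_-/g_+$ for $x>0$, while $\rho(0)=1$. The case $x\le0$ is symmetric. With $s$ the sign of $x$, we obtain
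$$\Lambda_s(\varphi(x))-\log3\le f(x)\le\Lambda_s(\varphi(x)),\qquad \rho(x)\le2e^{-(1-3\eta)(\kappa-\varphi(x))}.\tag{6}$$

For $|x|\le|x'|\le\eta\ell$ we have $\varphi(x)-\varphi(x')\ge(1-\eta)\lambda(|x'|-|x|)$. Together with (4), (5), (6) and $\log6<2$, this proves (ii). It also gives, for every $x$,
$$\rho(x)\le2e^{-0.9\lambda\min(|x|,\eta\ell)},\tag{7}$$
which contains the first claim of (iii).

For $\eta\ell/5\le|x|\le\ell$, (7) implies $\rho(x)\le6e^{-\eta\kappa/6}e^{-|x|/\ell}$. The same bound holds for $|x|>\ell$, because $g\ge e^{-\kappa}$ and (3) give
$$\rho(x)\le\exp\Big(\kappa-\frac{\kappa x^2}{2\eta\ell^2}\Big)\le e^{-\kappa-|x|/\ell}.$$
Finally, since $\kappa\ge1$ and $\mathbb E|Z|/\ell\le\sqrt{\eta/\kappa}\le0.1$,
$$f(x)\ge1-g(x)\ge(1-e^{-1})\,\mathbb E\,e^{-|x+Z|/\ell}\ge\tfrac12e^{-|x|/\ell}.$$
This proves the second claim of (iii). □

Let $\mathcal U=\{-\eta,\eta\}\cup\{u\in\mathbb Z:0<|u|\le\ell\}$. Call $c\in[0,m]$ *regular* if
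$$F(c)\le2\kappa\ell+b\qquad\text{and}\qquad F(c+u)\ge F(c)-b\max(1,|u|)\quad\text{for all }u\in\mathcal U.\tag{8}$$

**Lemma 4.** *An ideal trial succeeds with probability at least $m^{-1/10}$. Given success, its candidate is regular with probability at least $1-10e^{-b}$.*

*Proof.* Jensen's inequality gives $\int_{\mathbb R}f_i\le\int_{\mathbb R}\varphi=2\kappa\ell$. The average of $F$ over $[0,m]$ is thus at most $2\kappa\ell$. By Jensen's inequality again,
$$I:=\int_0^me^{-F(c)}\,dc\ge me^{-2\kappa\ell}=m^{9/10}.$$
The success probability is $I/m$. Given success, the candidate has density $e^{-F}/I$ on $[0,m]$.

Under this density, the first condition in (8) fails with probability at most $me^{-2\kappa\ell-b}/I\le e^{-b}$. For a given $u\in\mathcal U$, the second fails with probability at most
$$\frac{e^{-b\max(1,|u|)}}{I}\int_0^me^{-F(c+u)}\,dc\overset{\text{(a)}}{\le}e^{-b\max(1,|u|)}\,\frac{I+\ell}{I}\le2e^{-b\max(1,|u|)},$$
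where **(a)** uses $F\ge0$ and $|u|\le\ell$. The sum over $u\in\mathcal U$ is at most $9e^{-b}$. □

**Lemma 5.** *Let $c$ be regular and put $x_i=a_i-c$. Then $|x_i|\ge\frac12-5\eta$ for every $i$, and $\sum_i\rho_i(x_i)\le2e^{-b}$.*

*Proof.* For positive $u,w\in\mathcal U$ not exceeding $\eta\ell$, let
$$\Gamma_i=(u+w)f_i(x_i)-wf_i(x_i+u)-uf_i(x_i-w).$$
Regularity gives $\sum_i\Gamma_i\le b\,(w\max(1,u)+u\max(1,w))$ and $F(c)\le2(1+\eta)\lambda\ell^2$. For any set of arms $\mathcal B$, apply Lemma 3(i) to the arms outside $\mathcal B$. Since $e^\eta(1+\eta)\le1+3\eta$, we get
$$\sum_{i\in\mathcal B}\Gamma_i\le(1+3\eta)\lambda\,uw(u+w)+b\big(w\max(1,u)+u\max(1,w)\big).\tag{9}$$

We first prove the distance bound. Suppose $|x_j|=d<\frac12-5\eta$. Take $\mathcal B=\{j\}$, with $(u,w)=(1,\eta)$ if $x_j\le0$ and $(u,w)=(\eta,1)$ otherwise. The two shifted arguments of $f_j$ have absolute values $1-d$ and $d+\eta$, with weights $\eta$ and $1$ respectively. Lemma 3(ii) gives
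$$\Gamma_j\ge2(1-4\eta)\eta\lambda(1-d)-2(1+\eta).$$
Insert this in (9) and divide by $\eta\lambda=b/\eta$:
$$2(1-4\eta)(1-d)\le(1+3\eta)(1+\eta)+\eta(1+\eta)(1+2/b)\le1+5.3\eta .$$
The left side exceeds $(1-4\eta)(1+10\eta)\ge1+5.6\eta$, a contradiction.

Next we count the arms near $c$. For an integer $1\le r\le\eta\ell/4$, take $\mathcal B=\{i:|x_i|\le r\}$ and $u=w=3r$. For $i\in\mathcal B$ we have $2r\le|x_i\pm3r|\le4r$, so Lemma 3(ii) gives
$$\Gamma_i\ge6r\big((1-4\eta)\lambda r-2\big)\ge5.7\lambda r^2 .$$
The right side of (9) is at most $57\lambda r^3$. Hence $|\mathcal B|\le10r$.

By the distance bound, an arm with $r-1<|x_i|\le r$ has $|x_i|\ge0.45r$. By Lemma 3(iii), the arms with $|x_i|\le\lfloor\eta\ell/4\rfloor$ therefore contribute at most
$$\sum_{r\ge1}20r\,e^{-0.4\lambda r}\le e^{-b}$$
to $\sum_i\rho_i(x_i)$, because $\lambda\ge10^4b$. All other arms have $|x_i|\ge\eta\ell/5$, and they contribute at most
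$$12e^{-\eta\kappa/6}F(c)\le36\kappa^2e^{-\eta\kappa/6}\le e^{-b}.$$
For the last step, note that $\eta\kappa/12\ge b$. Moreover $\eta^2\kappa=b\ell\ge144$, so $\eta\kappa/12\ge\sqrt\kappa\ge\log(36\kappa^2)$. □

It remains to account for the fact that the algorithm tests all its candidates on the same data.

**Theorem 6.** *Assume (1). With probability at least $1-\delta/2$, Algorithm 1 returns an answer with $V=W=0$ and*
$$|y_i-\hat\epsilon|\ge\big(\tfrac12-5\eta\big)h\qquad\text{for all }i\in\mathcal M.\tag{10}$$

*Proof.* Consider an ideal run in which trial $k$ uses $a_i+Z_{ik}$ in place of $\hat a_i$, where the $Z_{ik}$ are independent and $Z_{ik}$ has the law of $Z_i$. Its $N$ trials are iid. By Lemma 4, all of them fail with probability at most $\exp(-m^{1/10})$. Given that one succeeds, the first success has the law of a single trial conditioned on success. By Lemmas 4 and 5, it violates the conclusion with probability at most $12e^{-b}=12\delta^5$.

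We couple this run with the real one, using the same candidates and widths, all drawn in advance. For each arm $i$, let $k(i)$ index the candidate nearest to $a_i$, with ties broken by index. Set $Z_{i,k(i)}=Z_i$, and use fresh copies for the other $Z_{ik}$. Since $k(i)$ depends only on the candidates, the array $(Z_{ik})$ has the required law and is independent of the candidates and widths.

Put $Q=3\ell\log m$. Let $\mathcal G$ be the event that all $|Z_{ik}|\le Q$, all $\Delta_{ik}\le Q$, all $c_k>3Q$, and any two candidates are more than $4Q$ apart. We have $\mathbb P[|Z_{ik}|>Q]\le m^{-3}$ by (3), and $\mathbb P[\Delta_{ik}>Q]\le\kappa m^{-3}$. Since $\kappa,\ell\le\log m$,
$$\mathbb P[\mathcal G^c]\le mN(1+\kappa)m^{-3}+4N^2Q/m\le m^{-1/2}.$$

On $\mathcal G$, fix an arm $i$ and a candidate $k$.

- If $|a_i-c_k|>2Q$, both runs decide arm $i$, and both place it on the side of $c_k$ where $a_i$ lies.
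- If $|a_i-c_k|\le2Q$, then $k=k(i)$ and $a_i>Q$. Hence $\hat a_i=a_i+Z_i=a_i+Z_{ik}$.

The two runs thus agree on $\mathcal G$. The total failure probability is at most $\exp(-m^{1/10})+12\delta^5+m^{-1/2}\le\delta/2$. □

### 3.2 Run Time of the Algorithm

**Corollary 7.** *For a universal constant $C$, we have $S_{\rm K}\le C\sigma^2h^{-2}L^{3/2}/\sqrt{L+\log m}$.*

*Proof.* Take $\eta=1/100$. If (1) holds, use Theorem 6 and (2). Otherwise $\log m=O(L)$, and Proposition 2 gives a run time of $O(\sigma^2L/h^2)$. Rounding affects only the constant, since $\sigma^2/h^2\ge m^2$. □

In all lower bounds the noise is $\mathcal N(0,\sigma^2/4)$. We use the following standard consequence of the Cauchy–Schwarz inequality. If $P$ and $P'$ are Gaussian laws with a common covariance, and their means are at Mahalanobis distance $d$, then every event $\mathcal H$ satisfies
$$P'[\mathcal H]^2\le \mathbb E_P\big[(dP'/dP)^2\big]\,P[\mathcal H]=e^{d^2}P[\mathcal H].\tag{11}$$
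The inequality remains true if $\mathcal H$ also depends on an independent random seed.

We first show that no level fixed in advance can achieve the rate of Corollary 7 when $\log m\gg L$.

**Proposition 8.** *Let $m\ge5$ and $\mu_i=\mu_0+\epsilon+(2i-m/2)h$. For every $\epsilon'\in[\epsilon,\epsilon+\gamma]$, any valid algorithm that always returns $\hat\epsilon=\epsilon'$ has $\mathbb E[S]\ge\sigma^2L/(720h^2)$ on this Gaussian instance.*

*Proof.* We may assume $\mathbb E[S]<\infty$. Let $t=\lfloor10\,\mathbb E[S]\rfloor$, so that $\mathbb P[S>t]\le0.1$.

Suppose $\alpha=\delta$, and choose an arm with $y_i\in(\epsilon',\epsilon'+2h]$. The event $\{S\le t,\ i\in\mathcal R\}$ has probability at least $0.8$. After lowering $\mu_i$ by $3h$, it has probability at most $\delta$. By (11),
$$36h^2t/\sigma^2\ge L+\log0.64\ge L/2,$$
which proves the claim. If $\beta=\delta$, choose an arm with $y_i\in[\epsilon'-2h,\epsilon')$, raise its mean by $3h$, and consider its acceptance. □

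An algorithm that chooses its level can avoid any one difficult arm. To bound all algorithms, we use a prior that makes the position of every arm uncertain while keeping all gaps small.

**Theorem 9.** *For a universal constant $c_0>0$, we have $S_{\rm K}\ge c_0\sigma^2h^{-2}L^{3/2}/\sqrt{L+\log m}$.*

*Proof.* Take a valid algorithm whose worst-case expected run time $\bar S$ over Gaussian instances is finite. Let $t=\lfloor10\bar S\rfloor$, so that $\mathbb P[S>t]\le0.1$ on each such instance.

If $m<400$, compare two instances that differ only in that $\mu_1-\mu_0$ equals $\epsilon-\gamma/2$ or $\epsilon+3\gamma/2$. Whatever level is reported, arm $1$ must be accepted in the first and rejected in the second. The argument of Proposition 8 gives $16\gamma^2t/\sigma^2\ge L/2$. Since $\gamma<400h$, this shows that $t$ is at least a constant times $\sigma^2L/h^2$.

Now let $m\ge400$, and set
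$$n=\Big\lceil\sqrt{512\log(40m/\delta)/L}\,\Big\rceil .$$
Since $L\ge\log10$, we have $n\le m/4$ and $n\le38\sqrt{(L+\log m)/L}$. For $k=0,\dots,\lceil m/n\rceil$, let $\psi_k(i)=\max(0,1-|i-kn|/n)$, and draw independent $\xi_k\sim\mathcal N(0,256/L)$. Define
$$z_i=2i-\frac m2+\sum_k\xi_k\psi_k(i),\qquad \mu_i=\mu_0+\epsilon+hz_i .$$
The sum is the linear interpolation of the values $\xi_k$ at the points $kn$. All probabilities below include the draw of the $\xi_k$.

The event $\mathcal G=\{\max_k|\xi_k|\le n\}$ satisfies $\mathbb P[\mathcal G^c]\le4m\,e^{-n^2L/512}\le\delta/10$. On $\mathcal G$,
$$z_1<0,\qquad z_m>m,\qquad z_{i+1}-z_i\le4,\qquad z_i>-m .\tag{12}$$
Because $\epsilon\ge mh$, the last inequality implies $y_i=\epsilon+hz_i$.

Let $\mathcal D$ be the $\sigma$-field generated by the algorithm's seed and the first $t$ observations of all arms. Given $\mathcal D$, each $z_i$ is Gaussian with a nonrandom variance. To bound this variance from below, choose $k$ with $\psi_k(i)\ge1/2$ and condition also on all $\xi_{k'}$ with $k'\ne k$. This can only reduce the variance. The conditional precision of $\xi_k$ is then
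$$\frac L{256}+\frac{4th^2}{\sigma^2}\sum_j\psi_k(j)^2,$$
and $\sum_j\psi_k(j)^2\le n$. Hence $\operatorname{Var}(z_i\mid\mathcal D)\ge v$ for all $i$, where
$$\frac1v=4\Big(\frac L{256}+\frac{4nth^2}{\sigma^2}\Big).\tag{13}$$

Write $c=(\hat\epsilon-\epsilon)/h$. Let $J$ be the least index with $J\in\mathcal A$ and $J+1\in\mathcal R$, and let $\mathcal H$ be the event that $S\le t$ and $J$ exists. The event $\mathcal H$, and the values of $c$ and $J$ on it, are determined by $\mathcal D$.

With probability at least $1-0.1-\alpha-\beta-\delta/10\ge0.69$, the event $\mathcal G$ holds, $S\le t$ and $V=W=0$. In that case (12) shows that arm $1$ is accepted and arm $m$ is rejected. So $J$ exists, and
$$c-4\le z_J\le c\le z_{J+1}\le c+4 .$$
If $\alpha=\delta$, it follows that
$$0.69^2\le\mathbb P[\mathcal H,\ z_{J+1}\le c+4]^2\overset{\text{(a)}}{\le}e^{16/v}\,\mathbb P[\mathcal H,\ z_{J+1}<c]\overset{\text{(b)}}{\le}1.1\,\delta\,e^{16/v}.$$
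Step **(a)** applies (11), conditionally on $\mathcal D$, to the laws of $z_{J+1}-4$ and $z_{J+1}$, and then uses Jensen's inequality. Step **(b)** holds because, on $\mathcal G$, the event in question forces $V\ge1$. If $\beta=\delta$, the same bound follows from the events $z_J\ge c-4$ and $z_J>c$.

In both cases,
$$16/v\ge L-0.84\ge L/2.\tag{14}$$
Combining (13) and (14) gives $t\ge\sigma^2L/(1024\,nh^2)$. The bound on $n$ completes the proof. □

## 4 Unknown $\mu_0$

When $\mu_0$ is unknown, the margin (10) lets us replace it by an estimate. Algorithm 2 does so.

---

**Algorithm 2** Adjustable Level with Unknown $\mu_0$

**Input:** $\mathcal M,\epsilon,\gamma,\sigma,\alpha,\beta,\eta$

1. Pull the base arm for $T_0=\big\lceil 2\sigma^2\log(4/\delta)/((1-10\eta)^2h^2)\big\rceil$ steps. In parallel, pull each arm in $\mathcal M$ for $T$ steps.
2. Apply Algorithm 1 to these data, with $\hat\mu_0$ in place of $\mu_0$.

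---

**Proposition 10.** *Under (1), Algorithm 2 is valid and has run time $\max(T,T_0)$.*

*Proof.* The estimate $\hat\mu_0$ is independent of the other arms, so Theorem 6 applies conditionally on it. With probability at least $1-\delta/2$, the answer is correct for the distances $|\mu_i-\hat\mu_0|$, with margin $(\frac12-5\eta)h$. By Hoeffding's inequality, $|\hat\mu_0-\mu_0|<(\frac12-5\eta)h$ with probability at least $1-\delta/2$. On both events, the answer is also correct for the distances $y_i$. □

The time $T_0$ has no factor that decreases with $\log m$. The next result shows that this is unavoidable: uncertainty about $\mu_0$ affects all candidate levels at once.

**Theorem 11.** *We have $S_{\rm U}\asymp\sigma^2L/h^2$. If $\alpha=\beta\to0$ and $L=o(\log m)$, then $S_{\rm U}=(2+o(1))\sigma^2L/h^2$.*

*Proof.* For the upper bound, take $\eta=1/100$. Use Proposition 10 if (1) holds, and Proposition 2 otherwise. Both give $O(\sigma^2L/h^2)$. In the stated limit, for each fixed $\eta$, condition (1) eventually holds and $T=o(T_0)$. Letting $\eta\to0$ afterwards gives $S_{\rm U}\le(2+o(1))\sigma^2L/h^2$.

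For the lower bound, the case $m<400$ was covered in the proof of Theorem 9. For $m\ge400$, draw a single $\xi\sim\mathcal N(0,256/L)$ and set
$$\mu_0=-h\xi,\qquad \mu_i=\epsilon+(2i-m/2)h,\qquad z_i=2i-m/2+\xi .$$
With $n$ as before, (12) holds on $\mathcal G=\{|\xi|\le n\}$, and $\mathbb P[\mathcal G^c]\le\delta/10$. Only the base arm carries information about $\xi$. So every $z_i$ has conditional variance $v$ given $\mathcal D$, where $1/v=L/256+4th^2/\sigma^2$. The derivation of (14) is unchanged, and it now yields $t\ge\sigma^2L/(256h^2)$.

For the sharp constant, fix $\theta\in(0,1/10)$, draw $\xi\sim\mathcal N(0,m)$, and set
$$\mu_0=-h\xi,\qquad \mu_i=\epsilon+\big((1+4\theta)i-2\theta m\big)h,\qquad z_i=(1+4\theta)i-2\theta m+\xi .$$
Let $\mathcal G=\{|\xi|\le\theta m\}$. Eventually $\mathbb P[\mathcal G^c]\le2e^{-\theta^2m/2}\le\delta$, and (12) holds on $\mathcal G$. With $t=\lfloor(1+\theta)\bar S\rfloor$, Markov's inequality gives $\mathbb P[S\le t]\ge\theta/2$.

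On $\mathcal G$, a correct answer requires that $J$ exists and $z_J\le c\le z_{J+1}$. This confines $\xi$ to an interval of length $1+4\theta$ determined by the answer. Given $\mathcal D$, the variable $\xi$ is Gaussian with precision $1/v=1/m+4th^2/\sigma^2$. Among intervals of a given length, the one centered at the mean has the largest Gaussian probability. Hence
$$3\delta\ \ge\ \alpha+\beta+\mathbb P[\mathcal G^c]\ \ge\ \frac\theta2\cdot2\,\Phi\Big(-\frac{1+4\theta}{2\sqrt v}\Big),$$
where $\Phi$ is the standard normal distribution function.

Since $-\log\Phi(-x)\sim x^2/2$ as $x\to\infty$, we obtain $(1+4\theta)^2/(8v)\ge(1-o(1))L$. Therefore
$$(1+\theta)\bar S\ \ge\ t\ \ge\ (1-o(1))\,\frac{2\sigma^2L}{(1+4\theta)^2h^2}.$$
Letting $\theta\to0$ completes the proof. □

Corollary 7 and Theorems 9 and 11 together prove Theorem 1. We have not determined the sharp constant for known $\mu_0$.

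## References

[1] *Bandit Algorithm for Multiple Hypothesis Testing.* Manuscript.

[2] J. Bartroff and J. Song. Sequential tests of multiple hypotheses controlling type I and II familywise error rates. arXiv:1304.6309.

[3] Y. Song and G. Fellouris. Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. arXiv:1603.02791.

[4] J. Liu and Y. Song. Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

[5] A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. arXiv:1605.08671.

[6] S. Koobs and N. W. Koning. Equivalence testing with data-dependent and post-hoc equivalence margins. arXiv:2603.16213.

[7] S. Katariya, A. Tripathy and R. Nowak. MaxGap bandit: adaptive algorithms for approximate ranking. arXiv:1906.00547.

[8] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. arXiv:1902.03475.

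[9] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[10] S. Bakshi, L. Gao, Z. Gao and S. Panigrahi. Flexible inference for winners with conditional validity. arXiv:2607.18545.

[11] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.
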